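# A modulus-based bisection method for nonlinear complementarity problems with H-compatible slopes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Splitting and multi-splitting methods for complementarity problems of $H_+$-matrices are analyzed by majorizing the iteration map with a nonnegative matrix. The resulting convergence factor $\gamma$ is close to 1 on ill-conditioned problems. We determine how much faster one can converge when the majorant is known and the map can only be evaluated.

Suppose that each difference quotient of the map lies between $-\beta b_{ij}$ and $b_{ij}$, where $0\le\beta\le1$ and the known matrix $B$ has weighted maximum norm at most $\gamma<1$. Then one evaluation and one box-constrained linear complementarity problem multiply a given error bound by $\gamma(1+\beta)/2$. In the worst case over all dimensions this factor is optimal, even among randomized parallel methods. In particular, a Lipschitz complementarity problem whose slopes are H-compatible with a known $H_+$-matrix is solved with one evaluation per binary digit, without smoothness, symmetry or separability.

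If no signs are known and each component depends on at most $d$ variables, the worst-case number of rounds of polynomially many evaluations needed to halve the error bound is $\min\{1/(1-\gamma),\sqrt d\}$, up to logarithmic factors. At the price of a slightly larger convergence factor, each subproblem can be replaced by $O(\log(2/(1-\gamma)))$ linear systems.

**Keywords**—complementarity problem; modulus-based method; H-compatible splitting; parallel computation; optimal convergence factor

## I. INTRODUCTION

Given $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem NCP($f$) asks for a vector $z$ with

$$z\ge0,\qquad f(z)\ge0,\qquad z^Tf(z)=0. \tag{1}$$

For $f(z)=Az+q$ this is the linear problem LCP($q,A$). Obstacle, contact and equilibrium problems take this form (see [2]).

For $H_+$-matrices, Bai [3] introduced modulus-based splitting methods. Bai and Zhang [4] gave their synchronous multi-splitting version, and Li [5] allowed two diagonal parameter matrices. Xue and Wang [1] combined the last two ideas in the general modulus-based synchronous multi-splitting (GMSM) method. Nonlinear problems are treated in [6, 7].

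The usual convergence proof shows that the iteration map $F$ satisfies

$$|F(x)-F(y)|\le |B|\,|x-y|,\qquad |B|v\le\gamma v, \tag{2}$$

for a matrix $B$, a positive vector $v$ and a number $\gamma<1$. Such a map is called a P-contraction [8]. The proof gives the factor $\gamma$ per synchronization. For a discrete Laplacian, $1-\gamma$ is of the order of the squared mesh width. A basic question for parallel computation is therefore whether this factor belongs to the problem or only to the method.

For contractions in one variable, an optimal method of bisection type is known [9]. In $n$ variables, the polynomial dependence on $1/(1-\gamma)$ can be removed for Euclidean contractions [10] and for maximum-norm contractions [11], but those evaluation bounds grow at least linearly with $n$. We know of no earlier global convergence factor for the nonlinear classes below that stays away from 1 uniformly in both $n$ and $\gamma$.

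This paper answers the question when $B$, $v$ and an initial error bound are known.

- If the slopes of $F$ lie between $0$ and the entries of $B$, one evaluation more than halves the error bound, in every dimension. If they may cross zero by a fraction $\beta$, the factor is $\gamma(1+\beta)/2$ (Theorem 3.1).
- Under (2) alone, with at most $d$ nonzero entries in each row of $B$, one round of parallel evaluations gives the factor $(d+1)/(d+2)$. More evaluations per round reduce $d$ to about $\sqrt d$ (Theorem 3.2).
- In the worst case, the factor $\gamma(1+\beta)/2$ is exactly optimal. The order $\sqrt d$ is optimal up to logarithms whenever it improves on plain iteration (Theorem 3.3).

Each step solves a box-constrained linear complementarity problem of an $H_+$-matrix. Theorem 3.4 shows that the difficulty is not hidden in this subproblem. For related work on symmetric linear problems, see [12, 13].

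Several ingredients have precedents. Bounds on slopes are the data of interval Newton methods [14]. Shrinking boxes appear in proximity scaling for separable convex programs [15], and box-constrained Newton steps in [16]. Theorem 3.2 uses Jacobian colouring [17] and Hadamard designs [18]. The lower bound uses Nemirovski's technique of hidden random directions [19]. Theorem 3.4 follows an exponential penalty path, as in [20].

Section II contains the definitions and recalls the GMSM method. Section III presents the new methods, their convergence and their optimality. Section IV concludes.

## II. PRELIMINARIES

Inequalities, absolute values, maxima and scalar functions act entrywise. We write $e=(1,\dots,1)^T$, $e_j$ for the $j$th unit vector, and $\rho(\cdot)$ for the spectral radius.

**Definition 2.1** (see [1]). The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

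(1) $A$ is an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ has a nonnegative inverse.

(2) A splitting $A=M-N$ is *H-compatible* if $\langle A\rangle=\langle M\rangle-|N|$.

For an $H_+$-matrix, H-compatibility says exactly that $m_{ii}\ge a_{ii}$ and that $m_{ij}$ lies between $0$ and $a_{ij}$ for $i\ne j$.

Throughout, $B$ is a real $n\times n$ matrix with $|B|v\le\gamma v$, where $v>0$ and $0\le\gamma<1$. We put

$$\tau=1-\gamma,\qquad \|x\|=\max_i|x_i|/v_i .$$

Such a vector $v$ exists for every $\gamma>\rho(|B|)$. With $V=\operatorname{diag}(v)$, we may replace $F(x)$ by $V^{-1}F(Vx)$ and $B$ by $V^{-1}BV$. All methods and proofs are written in these coordinates, so that $v=e$.

**Definition 2.2.** For $0\le\beta\le1$, the class $\mathcal F(B,\beta)$ consists of the maps $F:\mathbb R^n\to\mathbb R^n$ for which every difference quotient

$$\frac{F_i(x+te_j)-F_i(x)}{t},\qquad t\ne0,$$

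lies between $-\beta b_{ij}$ and $b_{ij}$.

Changing one coordinate at a time gives, for all $x$ and $y$,

$$F_i(x)-F_i(y)=\sum_j t_{ij}b_{ij}(x_j-y_j)\quad\text{for some } t_{ij}\in[-\beta,1]. \tag{3}$$

The class $\mathcal F(B,1)$ is exactly the class (2). Each class contains the constant maps and is closed under entrywise maxima and minima.

For $h\ge0$, let $[p]_h=\frac12(|p+he|-|p-he|)$ be the projection of $p$ onto the box $[-h,h]^n$. Our subproblem is the modulus equation

$$p=r+C[p]_h,\qquad\text{where } |C|\le|B|. \tag{4}$$

For $h>0$, the vector $y=[p]_h$ solves a box-constrained linear complementarity problem of the $H_+$-matrix $I-C$. Indeed, the $j$th entry of $(I-C)y-r$ is zero if $|y_j|<h$, nonnegative if $y_j=-h$, and nonpositive if $y_j=h$.

**Lemma 2.1.** Let $F\in\mathcal F(B,\beta)$ and $|C|\le|B|$.

(1) $F$ has a unique fixed point $x^*$, and $\|x-x^*\|\le\|F(x)-x\|/\tau$ for every $x$.

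(2) Equation (4) has a unique solution.

(3) If $|u_j|=\|u\|$, then $u_j\,((I-C)u)_j\ge0$.

*Proof.* The first two parts follow from the contraction principle. The third follows from $|(Cu)_j|\le\gamma\|u\|$. ∎

We now recall the method of [1]. It uses positive diagonal matrices $\Omega_1,\Omega_2$, splittings $A\Omega_1=M_k-N_k$, and nonnegative diagonal matrices $E_k$ with sum $I$.

**Method 2.1. The GMSM method for LCP($q,A$).** Iterate the map

$$F(x)=\sum_{k=1}^l E_k(\Omega_2+M_k)^{-1}\bigl[N_kx+(\Omega_2-A\Omega_1)|x|-q\bigr]$$

and put $z=\Omega_1(|x|+x)$.

Condition (2) needs one vector $v$ for the combined map. A separate scaling for each splitting, as allowed in [1, Theorem 3.1], is not enough. To see this, take $n=l=2$, $q=0$, $A=\Omega_1=\Omega_2=I$, and

$$N_1=4e_1e_2^T,\quad N_2=4e_2e_1^T,\quad M_k=I+N_k,\quad E_k=e_ke_k^T .$$

The hypotheses of that theorem hold, but $F(x)=2(x_2,x_1)^T$.

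Finally, a *round* consists of evaluating $F$ at up to $l$ points, all chosen before any of these values is returned. It corresponds to one synchronization of $l$ processors.

## III. THE BISECTION METHODS AND THEIR CONVERGENCE

The first method replaces $F$ by the affine map with the extreme slopes $B$, and lets these slopes act only inside a small box.

**Method 3.1. The modulus-based bisection method**

Step 1. *Choose $x^{(0)}$ and $R_0>0$ with $\|x^{(0)}-x^*\|\le R_0$, for example by Lemma 2.1. Put $\theta=\gamma(1+\beta)/2$ and $m:=0$.*

Step 2. *Compute $r=F(x^{(m)})-x^{(m)}$. Put $C=B$ and $h=(1-\beta)R_m/2$.*

Step 3. *Solve (4). Put $x^{(m+1)}=x^{(m)}+p$ and $R_{m+1}=\theta R_m$.*

Step 4. *Stop if $R_{m+1}$ is below the tolerance. Otherwise increase $m$ by one and go to Step 2.*

For $\beta=1$ we have $h=0$, and the method is the plain iteration $x^{(m+1)}=F(x^{(m)})$.

All our upper bounds rest on the next lemma. In its applications, $s$ is the current error.

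**Lemma 3.1.** Let $\|s\|\le R$, $0\le c\le R$ and $\eta\ge0$. Suppose that vectors $y,p$ satisfy

$$|s-p|\le|B|\max\{ce,\ |s-y|\}+\eta e \tag{5}$$

and, for every $j$,

$$y_j<R-c\ \Rightarrow\ p_j-y_j\le\eta,\qquad\quad y_j>c-R\ \Rightarrow\ p_j-y_j\ge-\eta. \tag{6}$$

Then $\|s-p\|\le\max\{\gamma c+\eta,\ 2\eta/\tau\}$. In particular, $\|s-p\|\le c$ if $c\ge R/2$ and $\eta=\tau R/4$.

*Proof.* Put $D=\|s-p\|$. If $s_j-y_j>c$, then $y_j<R-c$, so (6) gives

$$s_j-y_j\le s_j-p_j+\eta\le D+\eta .$$

In the same way, $y_j-s_j>c$ implies $y_j-s_j\le D+\eta$. Hence $\|s-y\|\le\max\{c,D+\eta\}$, and (5) gives

$$D\le\gamma\max\{c,\ D+\eta\}+\eta .$$

Therefore $D\le\gamma c+\eta$ or $\tau D\le2\eta$. ∎

If $y=[p]_h$ and $c=R-h$, then (6) holds for every $\eta\ge0$.

**Theorem 3.1.** For every $F\in\mathcal F(B,\beta)$, the iterates of Method 3.1 satisfy

$$\|x^{(m)}-x^*\|\le\Bigl(\frac{\gamma(1+\beta)}2\Bigr)^mR_0 ,$$

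and $x^{(m)}$ is obtained from $m$ evaluations of $F$.

*Proof.* Write $x=x^{(m)}$, $R=R_m$ and $s=x^*-x$, and assume inductively that $\|s\|\le R$. Put

$$c=R-h=\beta R+h=(1+\beta)R/2 .$$

Let $\|y\|\le h$ and $p=r+By$. Since $s-r=F(x^*)-F(x)$, formula (3) gives

$$s_i-p_i=\sum_jb_{ij}(t_{ij}s_j-y_j),\qquad t_{ij}\in[-\beta,1].$$

The function $t\mapsto|ts_j-y_j|$ is convex, so

$$|t_{ij}s_j-y_j|\le\max\{|\beta s_j+y_j|,\ |s_j-y_j|\}\le\max\{c,\ |s_j-y_j|\}.$$

Thus (5) holds with $\eta=0$ for every $y$ with $\|y\|\le h$. Now take $p$ from (4) and $y=[p]_h$. Lemma 3.1 yields

$$\|x^*-x^{(m+1)}\|=\|s-p\|\le\gamma c=\theta R .\qquad ∎$$

Next we drop all knowledge of signs and use sparsity instead. Let $S_i=\{j:b_{ij}\ne0\}$, and suppose that $|S_i|\le d$ for all $i$, where $d\ge1$.

**Definition 3.1.** A *design* is a list $\xi^1,\dots,\xi^l\in\{-1,1\}^n$ such that

$$\operatorname{avg}_k\xi^k_j=0,\qquad \operatorname{avg}_k\xi^k_j\xi^k_{j'}=0$$

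for every $j$, and for every pair $j\ne j'$ contained in a common set $S_i$. Here $\operatorname{avg}_k=\frac1l\sum_{k=1}^l$.

To construct a design, colour the indices with $\chi$ colours so that no set $S_i$ repeats a colour. One can always take $\chi\le n$. If the columns of $B$ also have at most $d$ nonzero entries, greedy colouring gives $\chi\le d^2$.

Take a Sylvester–Hadamard matrix of order $l$ with $\chi<l\le2\chi$, and assign a different nonconstant column to each colour. Let $\xi^k_j$ be the $k$th entry of the column assigned to the colour of $j$. This is a design.

**Method 3.2. The synchronous bisection method**

Step 1. *Choose a design, a number $\lambda\ge1$, and $x^{(0)},R_0$ as in Method 3.1. Put $m:=0$.*

Step 2. *Put $h=R_m/(\lambda+2)$ and $a=\lambda h$. On processor $k=1,\dots,l$, evaluate $F^k=F(x^{(m)}+a\xi^k)$. Put*

$$r=\operatorname{avg}_kF^k-x^{(m)},\qquad \hat c_{ij}=a^{-1}\operatorname{avg}_k\xi_j^kF_i^k\quad(j\in S_i),$$

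*and $\hat c_{ij}=0$ otherwise. Obtain $C$ by clipping each $\hat c_{ij}$ to $[-|b_{ij}|,|b_{ij}|]$.*

Step 3. *Solve (4). Put $x^{(m+1)}=x^{(m)}+p$ and $R_{m+1}=R_m-h$.*

Step 4. *Stop if $R_{m+1}$ is below the tolerance. Otherwise increase $m$ by one and go to Step 2.*

**Theorem 3.2.** Let $F$ satisfy (2), with at most $d$ nonzero entries in each row of $B$. The iterates of Method 3.2 satisfy

$$\|x^{(m)}-x^*\|\le\Bigl(\frac{\lambda+1}{\lambda+2}\Bigr)^mR_0$$

in each of the following cases.

(I) $\lambda=d$, with any design.

(II) $\lambda=\sqrt{2d\ln(32/\tau)}$, with a suitable design of size

$$l\le2\chi\,\lceil512\,\tau^{-2}(d+\ln n)\rceil$$

that depends only on $\tau$ and the sparsity pattern of $B$.

*Proof.* Use $x,R,s$ as before, assume $\|s\|\le R$, and put $c=R-h=a+h$. Fix a row $i$ and a vector $y$ with $\|y\|\le h$. Define the weights

$$w_k=1+\frac1a\sum_{j\in S_i}\xi^k_jy_j .$$

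The design identities give

$$\operatorname{avg}_kw_k=1,\qquad \operatorname{avg}_kw_k\,a\xi_j^k=y_j\quad(j\in S_i). \tag{7}$$

Write $w_k^-=\max\{-w_k,0\}$. We first show that, for all $i$ and all such $y$,

$$\operatorname{avg}_kw_k^-\le\tau/16 . \tag{8}$$

*Case I.* Here $|w_k-1|\le dh/a=1$, so all weights are nonnegative.

*Case II.* Start with a design of size at most $2\chi$. Let $T=\lceil512\tau^{-2}(d+\ln n)\rceil$, and draw independent uniform sign vectors $\zeta^1,\dots,\zeta^T$. For each $t$, the entrywise products of $\zeta^t$ with the vectors $\xi^k$ form a design. Hence the concatenation of these $T$ lists is also a design.

The left side of (8) is convex in $y/h$. It therefore suffices to treat the at most $2^d$ sign patterns of $y/h$ on $S_i$. Fix one, and let $X_t$ be the average of $w^-$ over the $t$th list. The $X_t$ are independent, and orthogonality gives

$$0\le X_t\le\bigl(\operatorname{avg}(w-1)^2\bigr)^{1/2}\le\sqrt d/\lambda\le1 .$$

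Each $\lambda(1-w)$ is distributed as a sum of at most $d$ independent signs. Hoeffding's inequality [21] gives

$$\mathbb EX_t\le\int_1^\infty\exp\Bigl(-\frac{\lambda^2u^2}{2d}\Bigr)du\le\frac\tau{32}.$$

By the same inequality, the average of $X_1,\dots,X_T$ exceeds $\tau/16$ with probability at most $\exp(-T\tau^2/512)$. The sum of these probabilities over all rows and patterns is at most $2^d\exp(-d)<1$. Thus some choice of the $\zeta^t$ satisfies (8).

We now verify (5) in both cases. By the definitions and (7),

$$s_i-r_i-(\hat Cy)_i=\operatorname{avg}_kw_k\bigl(F_i(x^*)-F_i(x+a\xi^k)\bigr).$$

By (2), its absolute value is at most

$$\sum_j|b_{ij}|\operatorname{avg}_k|w_k|\,|s_j-a\xi_j^k| .$$

For $j\in S_i$, (7) gives

$$\operatorname{avg}_kw_k|s_j-a\xi_j^k|=\frac{a+y_j}{2a}|s_j-a|+\frac{a-y_j}{2a}|s_j+a| .$$

This equals $|s_j-y_j|$ if $|s_j|\ge a$. Otherwise it equals $a-s_jy_j/a$, which is at most $c$. Also, $|w_k|=w_k+2w_k^-$ and $|s_j-a\xi_j^k|\le2R$. With (8) we obtain

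$$|s_i-r_i-(\hat Cy)_i|\le\Psi(y):=\sum_j|b_{ij}|\max\{c,|s_j-y_j|\}+\frac{\tau R}4 . \tag{9}$$

It remains to show that clipping preserves (9). Fix $\epsilon\in\{-1,1\}$. Let $J$ be the set of indices $j$ for which $c_{ij}\ne\hat c_{ij}$ and $\epsilon c_{ij}y_j>0$. Let $y'$ be $y$ with its entries in $J$ set to zero.

For $j\in J$ we have $\epsilon c_{ij}y_j=|b_{ij}||y_j|$. For $j\notin J$ we have $\epsilon c_{ij}y_j\ge\epsilon\hat c_{ij}y_j$. Applying (9) to $y'$ gives

$$\begin{aligned}
\epsilon\bigl(s_i-r_i-(Cy)_i\bigr)&\le\epsilon\bigl(s_i-r_i-(\hat Cy')_i\bigr)-\sum_{j\in J}|b_{ij}||y_j|\\
&\le\Psi(y')-\sum_{j\in J}|b_{ij}||y_j|\ \le\ \Psi(y).
\end{aligned}$$

The last step holds because $\Psi$ has Lipschitz constant $|b_{ij}|$ in $y_j$.

So (5) holds with $p=r+Cy$ and $\eta=\tau R/4$, for every $y$ with $\|y\|\le h$. Since $c\ge R/2$, Lemma 3.1 applied to the solution of (4) gives $\|x^{(m+1)}-x^*\|\le c=R_{m+1}$. ∎

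The next theorem applies to every method. A method may know $B$ and $\beta$, use randomness, and perform unlimited computation between rounds.

**Theorem 3.3.** Let $0<\gamma<1$, $0\le\beta\le1$ and $l,m\ge1$, and let $d\ge4$ be even. There is an irreducible matrix $B\ge0$ of order $(m+1)d$, with $d$ nonzero entries in each row and column and with $Be=\gamma e$, that has the following property.

For every method using $m$ rounds of at most $l$ evaluations, there is an $F\in\mathcal F(B,\beta)$ with $\|x^*\|=1$ on which the output $\hat x$ satisfies, with probability at least $1/2$,

$$\|\hat x-x^*\|\ge\Bigl(\frac{\gamma(1+\beta)}2\Bigr)^m-2m\sqrt{\frac{\ln(4lm^2)}d}. \tag{10}$$

*Proof.* In this proof, $x_0,\dots,x_m\in\mathbb R^d$ denote the blocks of $x$. Let the blocks $(j,j-1)$ and $(0,m)$ of $B$ equal $(\gamma/d)ee^T$, and let all other blocks vanish.

Draw independent vectors $\sigma_j=(\zeta_j,-\zeta_j)$, $j=0,\dots,m$, with $\zeta_j$ uniform in $\{-1,1\}^{d/2}$. Put

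$$\delta=2\sqrt{\ln(4lm^2)/d},\qquad\phi(t)=\max\{t-\delta,0\},\qquad\theta=\tfrac{\gamma(1+\beta)}2,\qquad\theta'=\tfrac{\gamma(1-\beta)}2 .$$

Define $F_0(x)=\sigma_0$ and, for $j=1,\dots,m$,

$$F_j(x)=\theta'\,\frac{e^T[x_{j-1}]_1}d\,e+\theta\,\phi\Bigl(\frac{\sigma_{j-1}^T[x_{j-1}]_1}d\Bigr)\sigma_j . \tag{11}$$

Each difference quotient in block $(j,j-1)$ has the form $t(\theta'\pm\theta t')/d$ with $t,t'\in[0,1]$. It therefore lies in $[-\beta\gamma/d,\gamma/d]$. All other quotients vanish, so $F\in\mathcal F(B,\beta)$.

Since $e^T\sigma_j=0$, the fixed point has blocks $x_j^*=\alpha_j\sigma_j$, where $\alpha_0=1$ and $\alpha_j=\theta\phi(\alpha_{j-1})$. Hence $\|x^*\|=1$ and $\alpha_m\ge\theta^m-m\delta$.

Consider a simulated run in which round $k$ is answered with the $\phi$-terms deleted from all blocks $j\ge k$. By induction, the points queried in round $k$ are independent of $\sigma_{k-1},\dots,\sigma_m$, and the output is independent of $\sigma_m$.

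For a point $x$ queried in round $k$ and an index $j$ with $k-1\le j<m$, Hoeffding's inequality gives

$$\Pr\bigl(\sigma_j^T[x_j]_1>d\delta\bigr)\le\exp(-d\delta^2/4)=\frac1{4lm^2}.$$

There are at most $lm^2$ such pairs. With probability at least $3/4$, every deleted term is therefore zero, and the simulated run coincides with the true run.

The simulated output can have error below $\alpha_m$ only if its last block has the sign pattern $\sigma_m$. This has probability at most $2^{-d/2}\le1/4$. So the true error is at least $\alpha_m$ with probability at least $1/2$. By averaging, the same holds for some fixed choice of the $\sigma_j$. ∎

We now show that (4) need not be solved exactly.

**Theorem 3.4.** Consider Method 3.1 with $\beta<1$, or Method 3.2 under the hypotheses of Theorem 3.2. Step 3 can be replaced by the solution of at most $12\ln(40/\tau)$ linear systems with matrices $\Omega+I-C$, where each $\Omega$ is positive diagonal, together with the update $R_{m+1}=R_m-h/2$. The bound $\|x^{(m)}-x^*\|\le R_m$ remains valid. The convergence factors become $(3+\beta)/4$ and $1-1/(2\lambda+4)$, respectively.

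*Proof.* Assume $\|s\|\le R=R_m$, and put $c=R-h/2$ and $\eta=\tau R/4$. The proofs above show that (5) holds for $p=r+Cy$ whenever $\|y\|\le h$, since enlarging $c$ and $\eta$ preserves (5). Taking $y=0$ gives $\|r\|\le2R$. By Lemma 3.1, it suffices to find $y$ with $\|y\|\le h$ that satisfies (6).

Put

$$G=I-C,\qquad L=2\ln(40/\tau),\qquad b=Lr/h,\qquad\mu_0=8LR/h,$$

so that $\|b\|\le\mu_0/4$. Starting from $u=0$ and $\mu=\mu_0$, we maintain

$$|Gu+\mu\sinh u-b|\le\tfrac14\mu\cosh u . \tag{12}$$

Let $5\mu/6\le\mu'\le\mu$ and $g=Gu+\mu'\sinh u-b$. Then $|g|\le\frac12\mu'\cosh u$. Put $\Omega=\mu'\operatorname{diag}(\cosh u)$ and solve

$$(\Omega+G)\Delta=-g,$$

allowing a residual of norm at most $\mu'/50$.

At an index where $|\Delta_j|$ is largest, Lemma 2.1(3) gives $\Omega_{jj}|\Delta_j|\le|g_j|+\mu'/50$. Hence $\|\Delta\|\le0.52$. By Taylor's formula, the left side of (12) at $(u+\Delta,\mu')$ is at most

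$$\bigl(\tfrac12(0.52)^2\exp(0.52)+0.02\bigr)\,\mu'\cosh(u+\Delta)\le\tfrac14\mu'\cosh(u+\Delta).$$

So (12) is preserved. After $\lceil L/\ln1.2\rceil\le6L$ steps we reach $\mu=\mu_0\exp(-L)$.

Let $w=b-Gu$. If $u_j\ge1$, then (12) gives

$$w_j\ge\mu\bigl(\sinh u_j-\tfrac14\cosh u_j\bigr)\ge\tfrac14\mu\exp(u_j),$$

and the symmetric statement holds if $u_j\le-1$. If $u_j=\|u\|\ge1$, Lemma 2.1(3) also gives $w_j\le b_j\le\mu_0/4$, so $u_j\le L$. The negative case is the same. Thus $\|u\|\le L$.

Put $y=hu/L$ and $p=r+Cy$. Then $\|y\|\le h$ and $p-y=hw/L$. Suppose that $y_j<h/2=R-c$. Either $u_j\le-1$ and $w_j\le0$, or $|u_j|\le L/2$ and

$$p_j-y_j\le\frac hL\cdot\frac54\,\mu\exp(L/2)=\frac{\tau R}4 .$$

This is the first half of (6). The second half is symmetric. ∎

**Remark.**

1. Letting $d\to\infty$ in (10) shows that the bound of Theorem 3.1 is the exact worst-case error, over all dimensions, after $m$ rounds on any fixed number of processors. For $\beta=1$, plain iteration is optimal. Thus the majorant (2) alone cannot guarantee a factor below $\gamma$.

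2. The entrywise bound cannot be replaced by a bound on row sums, even when the signs are known. Take $\theta=\theta'=\gamma$ in (11). In blocks $j\ge1$, the increments of each component are combinations of the increments of $[x_{j-1}]_1$ with nonnegative coefficients that sum to $\gamma$. So $F$ is an order-preserving $\gamma$-contraction, and the same proof gives (10) with $\gamma^m$ as its first term.

3. The proof of Theorem 3.2 treats each row separately. If components can be evaluated individually, Case I needs at most $2d$ evaluations of each $F_i$ per round.

4. The systems in Theorem 3.4 are strictly diagonally dominant, have no off-diagonal entries outside the pattern of $B$, and are needed only to a relative residual of order $\tau^2$. Doubling the unknowns to $(\Delta,-\Delta)$ turns them into M-matrix systems, for which almost-linear-time solvers are available [22].

We return to problem (1).

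**Corollary 3.5.** Let $A$ be an $H_+$-matrix and let $\Lambda$ be a diagonal matrix. Suppose that

- the difference quotients of $f_i$ in $z_i$ lie in $[a_{ii},\Lambda_{ii}]$;
- for $j\ne i$, the difference quotients of $f_i$ in $z_j$ lie between $0$ and $a_{ij}$.

In other words, the diagonal slopes are bounded by $\Lambda$, and every matrix $M$ of slopes of $f$ gives an H-compatible splitting $A=M-N$.

Then NCP($f$) has a unique solution $z^*$. Take $v=\langle A\rangle^{-1}e$ and $\|z^{(0)}-z^*\|\le R_0$. With $m$ evaluations of $f$, Method 3.1 finds $z^{(m)}$ such that

$$\|z^{(m)}-z^*\|\le2^{-m}R_0 .$$

No method with $m$ rounds on a fixed number of processors guarantees a constant smaller than $2^{-m}$ for all such problems.

*Proof.* The solutions of (1) are the fixed points of

$$F(z)=\max\{0,\ z-\Lambda^{-1}f(z)\}.$$

This map belongs to $\mathcal F(B,0)$ with $B=I-\Lambda^{-1}A$. Moreover,

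$$|B|v=v-\Lambda^{-1}\langle A\rangle v=v-\Lambda^{-1}e<v,$$

so Theorem 3.1 applies with some $\gamma<1$.

For the lower bound, take $B$ and $F$ from Theorem 3.3 with $\beta=0$. Put $A=I-B$, $\Lambda=I$ and

$$f(z)=z-2e-F(z-2e).$$

The hypotheses hold, $v$ is a multiple of $e$, and $z^*=2e+x^*$. Evaluating $f$ is equivalent to evaluating $F$. Take $z^{(0)}=2e$, and let $d\to\infty$ and $\gamma\to1$ in (10). ∎

The corollary covers $f(z)=Az+q+\varphi(z)$, where each $\varphi_i$ is a nondecreasing function of $z_i$ with an arbitrarily large Lipschitz constant. It also covers coupled nonsmooth problems. One example is the vertical problem

$$\min\{z,\ M_1z+q_1,\ \dots,\ M_kz+q_k\}=0,$$

with any number of H-compatible splittings $A=M_\nu-N_\nu$ of one $H_+$-matrix.

**Corollary 3.6.** Consider the maps satisfying (2) with at most $d$ nonzero entries in each row of $B$. Allow a number of evaluations per round that is a sufficiently large fixed polynomial in $n$ and $1/\tau$. Then the worst-case number of rounds needed to halve a given error bound is

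$$\min\{1/\tau,\ \sqrt d\,\}$$

up to factors $O\bigl(\sqrt{\log(2d/\tau)}\bigr)$.

*Proof.* The upper bound follows from plain iteration and Theorem 3.2(II). For the lower bound we may assume that $d\ge4$ is even. Take $\beta=1$ in Theorem 3.3 and use $\gamma^m\ge1-m\tau$. The right side of (10) exceeds $1/2$ unless

$$m\ge\min\Bigl\{\frac1{4\tau},\ \frac18\sqrt{\frac d{\ln(4lm^2)}}\Bigr\}.$$

If $m\le\sqrt d$, then $n=(m+1)d$ is polynomial in $d$, so $\ln(4lm^2)=O(\log(2d/\tau))$. ∎

## IV. CONCLUSION

The majorant behind the H-matrix theory of modulus-based methods gives the best possible worst-case factor only when nothing else is known. If the slopes are H-compatible with a known $H_+$-matrix, a nonlinear complementarity problem in any dimension needs as few evaluations as bisection on an interval. If the signs are unknown, sparsity still gives a factor independent of the dimension and the conditioning. In both cases, a slightly larger factor is attained with logarithmically many diagonally shifted linear systems per round.

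The methods require the matrix $B$ and the vector $v$. It remains open whether these can be learned during the iteration at comparable cost, and whether the order $\sqrt d$ can be reached with only $O(d)$ evaluations of each component per round.
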